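\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,mathptmx}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]

\newcommand{\lo}{\mathsf{o}}
\newcommand{\lu}{\mathsf{u}}
\newcommand{\ld}{\mathsf{d}}
\newcommand{\lv}{\mathsf{v}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\start}{\mathit{start}}
\newcommand{\ueq}{\approx^?}
\newcommand{\aeq}{\approx^?_{\downarrow}}
\newcommand{\deq}{\not\approx^?}

\title{Asymmetric Unification and Disunification\\ Have Independent Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravishankar, Gero and Narendran showed that either of asymmetric unification and disunification can be NP-hard modulo a theory for which the other is in P. We prove that the two complexities can be prescribed independently. For any two recursively enumerable sets there is a finite, orthogonal, terminating rewrite system whose asymmetric unification problem is polynomial-time equivalent to the first set, whose disunification problem is polynomial-time equivalent to the second, and whose unification problem is in P. The equivalences use positive truth-table reductions. In particular, either problem can be undecidable while the other is in P. Moving one symbol in the termination ordering can also take asymmetric unification from P to undecidable. Finally, we show that asymmetric unification with free constants modulo XOR with a homomorphism is PSPACE-complete.
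\end{abstract}

\section{Introduction and Motivation}

Asymmetric unification~\cite{cade} and disunification~\cite{BS,BB} each add a negative requirement to equational unification. The first demands that certain terms stay irreducible, and the second that certain terms stay different. We ask how much the complexity of one says about the complexity of the other.

The closest earlier work is by Ravishankar, Gero and Narendran~\cite{RGN}. They gave theories where one problem is in P and the other is NP-hard, in both directions. They also gave a theory where asymmetric unification is in P or NP-complete according to the orientation of the identities. These results separate the problems provided that $\mathrm{P}\neq\mathrm{NP}$. Erbatur et al.~\cite{cade} had earlier found a theory with decidable unification and undecidable asymmetric unification. Decidability results for other variants of equation solving appear in~\cite{BSS,Otop}. We know of no earlier theory with decidable asymmetric unification and undecidable disunification, and of no result that prescribes the complexity of both problems.

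For a finite convergent rewrite system there are two evident restrictions: unification, asymmetric unification and disunification are recursively enumerable (r.e.), and the first reduces to the other two. We show that, up to polynomial-time Turing equivalence, \emph{there are no others} (Theorem~\ref{main} and Corollary~\ref{degrees}). Each of the three kinds of gap in~\cite{RGN} thereby becomes an unconditional gap between P and undecidability (Sections~\ref{sec:gap} and~\ref{sec:order}).

The theories that achieve this are built for the purpose. Section~\ref{sec:xor} treats a theory from protocol analysis, XOR with a homomorphism. Its asymmetric unification problem was known to be NP-hard and decidable, and the exact complexity was left open in~\cite{RGN} and again by Lynch et al.~\cite{LMMNR}. We show that it is PSPACE-complete.

Several tools are borrowed. The plan of our algorithm, with cancellativity, root conflicts and a cycle check, comes from~\cite[Appendix~A]{RGN}, and its unfolding rule is a form of mutation~\cite{LM}. Checking a computation by comparing two recursively defined maps is familiar from reductions from Post's correspondence problem. Realizing a prescribed degree by controlling a machine on all its configurations is a classical idea; see Shepherdson~\cite{Shep}.

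\section{Notations and Preliminaries: Rewrite Systems, Reductions}

We use the terminology of~\cite{BN}. A rewrite system is \emph{orthogonal} if it is left-linear and has no critical pairs. Such a system is confluent, so it is convergent if it terminates. We prove termination with the lexicographic path ordering (lpo). A theory is \emph{non-subterm-collapsing} if no term is equivalent to one of its proper subterms.

In every decision problem the theory is fixed and the question is solvability. The input may contain \emph{free} symbols, which lie outside the signature of the theory. A \emph{ground} solution uses only symbols of the theory and function symbols of the input. A set of equations is in \emph{standard form} if each equation is $X\ueq Y$ or $X\ueq a(Y_1,\dots,Y_p)$, with $p\ge0$ and $X,Y,Y_1,\dots,Y_p$ variables. Naming subterms by new variables gives a standard form in polynomial time.

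A \emph{positive truth-table reduction} to a set $L$ computes a list of queries to $L$ and then evaluates a monotone function of the answers, both in polynomial time. For a problem $\Pi$ we write
\[ \Pi\simeq L \]
if $L$ has a polynomial-time many-one reduction to $\Pi$ and $\Pi$ has a positive truth-table reduction to $L$. Thus $\Pi\simeq\emptyset$ implies $\Pi\in\mathrm P$. We put $L\oplus L'=\{0w: w\in L\}\cup\{1w:w\in L'\}$.

\section{Asymmetric Unification}

\begin{defn}
Let $R$ be convergent. A substitution $\sigma$ is an asymmetric unifier of $\{s_1\aeq t_1,\dots,s_n\aeq t_n\}$ if, for each $i$, the term $t_i\sigma$ is the $R$-normal form of $s_i\sigma$.
\end{defn}

In Section~\ref{sec:xor}, rewriting and equality of normal forms are taken modulo associativity and commutativity. Symmetric equations may be included in a problem, because $s\ueq t$ can be written as $s\aeq X,\ t\aeq X$ with $X$ new. We may assume that $\sigma$ is normalized.

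\medskip\noindent
\underline{\bf Example}: Modulo $f(a)\to b$, the problem $\{X\aeq f(Y),\ Y\ueq a\}$ has no solution, although its symmetric version has one.

\section{Disunification}

\begin{defn}
A disunification problem modulo $E$ is a finite set of equations $s\ueq t$ and disequations $s\deq t$. A substitution $\sigma$ solves it if $s\sigma\approx_E t\sigma$ holds for every equation and fails for every disequation.
\end{defn}

This problem depends only on the identities, and not on how they are oriented.

\medskip\noindent
\underline{\bf Example}: Modulo $f(a)\approx b$, the problem $\{f(Y)\deq b\}$ is solved by $Y\mapsto b$ and not by $Y\mapsto a$.

\section{A theory for which both problems have prescribed complexities}

\begin{thm}\label{main}
Let $L_\lu,L_\ld,L_1,\dots,L_m\subseteq\{0,1\}^*$ be r.e. There is a finite, non-subterm-collapsing set of identities $E$, with orientations $R_0,R_1,\dots,R_m$ that are orthogonal and lpo-terminating, such that
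\begin{enumerate}[(1)]
\item unification modulo $E$ and asymmetric unification modulo $R_0$ are both $\simeq L_\lu$;
\item disunification modulo $E$ is $\simeq L_\lu\oplus L_\ld$;
\item asymmetric unification modulo $R_j$ is $\simeq L_\lu\oplus L_j$, for $1\le j\le m$.
\end{enumerate}
The symbol ordering for $R_j$ arises from that for $R_0$ by moving one symbol. The lower bounds use no free symbols, the upper bounds allow free symbols of any arity, and every solvable instance has a ground solution.
\end{thm}

This section gives the construction and the lower bounds. The upper bounds and the remaining assertions are proved in Appendices~\ref{appA}--\ref{appC}.

The idea is that an equation forces a variable to be the trace of a computation. A computation may give up at any time, so this equation is easy to satisfy. A trace ends in a label that records whether it gave up or which machine accepted. We arrange that an equation can insist on the label $\lu$, a disequation on the label $\ld$, and an $R_j$-irreducibility requirement on the label $j$. Most of the work lies in showing that no instance can ask for more.

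\subsection{The transitions}

The \emph{labels} are $\lo,\lu,\ld,1,\dots,m$, where $\lo$ stands for giving up. For each label $\kappa\ne\lo$ fix a deterministic Turing machine $M_\kappa$ accepting $L_\kappa$, with initial state $q^{\rm in}_\kappa$ and accepting state $q^{\rm acc}_\kappa$. The machines have disjoint sets of states.

A tape is held in two stacks, written with unary tape symbols and a constant $\nil$. Instructions then have the form $(q,\alpha,\beta)\mapsto(q',\alpha',\beta')$, where $\alpha,\beta,\alpha',\beta'$ are stack terms with variables. The left sides are linear and pairwise non-unifiable, and each contains the variables of its right side. A word $w=w_1\cdots w_p$ is represented by $\underline w=w_1(\cdots w_p(\nil)\cdots)$. We let $M_\kappa$ begin by crossing its input, with no instruction available in this phase unless the second stack starts with $0$, $1$ or $\nil$. Hence, for an arbitrary term $t$, it accepts from $(q^{\rm in}_\kappa,\nil,t)$ iff $t=\underline w$ for some $w\in L_\kappa$.

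The \emph{data signature} $\Delta$ consists of $\nil$, the tape symbols, two further unary symbols $s$ and $\star$, a constant $\acc_\kappa$ for each label, a binary symbol $\start_\kappa$ for each $\kappa\neq\lo$, and the states as ternary symbols. The \emph{transitions} are:
\[
\begin{array}{lll}
\text{(T1)} & x\Rightarrow x, \qquad x\Rightarrow\acc_\lo\\[2pt]
\text{(T2)} & \star(x)\Rightarrow\acc_\kappa & \text{for all }\kappa\\[2pt]
\text{(T3)} & a(x_1,\dots,x_p)\Rightarrow x_r & \text{for } a\in\Delta,\ 1\le r\le p\\[2pt]
\text{(T4)} & \start_\kappa(x_1,x)\Rightarrow\start_\kappa(x_1,s(x)) & \text{for }\kappa\ne\lo\\[2pt]
\text{(T5)} & \start_\kappa(x_1,x)\Rightarrow q^{\rm in}_\kappa(x,\nil,x_1) & \text{for }\kappa\ne\lo\\[2pt]
\text{(T6)} & q(s(x),\alpha,\beta)\Rightarrow q'(x,\alpha',\beta') & \text{for each instruction, with $x$ new}\\[2pt]
\text{(T7)} & q^{\rm acc}_\kappa(x,x_1,x_2)\Rightarrow\acc_\kappa & \text{for }\kappa\ne\lo.
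\end{array}
\]
Transitions are not rules of our rewrite system. They are applied \emph{at the root only}, to terms that may also contain variables and symbols outside $\Delta$.

A subterm is \emph{exposed} if all symbols strictly above it are in $\Delta$. For $\kappa\ne\lo$, a \emph{$\kappa$-witness} is a term of one of three kinds:
\begin{enumerate}[(W1)]
\item $\acc_\kappa$, or a term with root $\star$;
\item a term from which zero or more steps (T6) lead to a term with root $q^{\rm acc}_\kappa$;
\item $\start_\kappa(\underline w,t)$, with $w\in L_\kappa$ and $t$ arbitrary.
\end{enumerate}

\begin{lem}[Witnesses]\label{wit}
For $\kappa\neq\lo$, we have $t\Rightarrow^*\acc_\kappa$ iff $t$ has an exposed $\kappa$-witness. In particular, $\start_\kappa(\underline w,\nil)\Rightarrow^*\acc_\kappa$ iff $w\in L_\kappa$.
\end{lem}

\begin{proof}
\emph{If} part: (T3) leads from $t$ to the witness, and every witness leads to $\acc_\kappa$. For (W3), first apply (T4) once for each step that $M_\kappa$ takes on $w$.

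\emph{Only if} part: It suffices to show that if $t\Rightarrow t'$ by a transition $l\Rightarrow r$, and $t'$ has an exposed witness, then so does $t$. If the witness lies within the instance of a variable of $r$, it is exposed in $t$ too, since $l$ is a $\Delta$-term containing that variable. Otherwise its root is a symbol of $r$. Only $s$, $\nil$ and tape symbols occur below the root of $r$, so the witness is $t'$ itself. Then $t$ is of kind (W1) in case (T2), of kind (W3) in cases (T4) and (T5), and of kind (W2) in cases (T6) and (T7). For (T5) this uses our convention on $M_\kappa$.
\end{proof}

\subsection{The rewrite systems}

Number the transitions $l_i\Rightarrow r_i$ so that those in (T1) get the numbers $0$ and $1$. Each $l_i$ is linear and contains the variables of $r_i$. Let $\bar x_i$ list the variables of $l_i$, except that $\bar x_0=(x,x')$ has an extra variable $x'$. We write $l_i(\bar t)$ and $r_i(\bar t)$ for the instances under $\bar x_i\mapsto\bar t$.

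The \emph{tests} are $\lv,\lu,\ld,1,\dots,m$. Every label \emph{passes} the test $\lv$. Only the label $\lu$ passes the test $\lu$. A test $\tau\in\{\ld,1,\dots,m\}$ is passed by every label except $\tau$.

The system $R_0$ has the following rules, for all transitions $i$ and labels $\kappa$, with $y,z$ new variables:
\begin{align*}
f_\lv(c_i(\bar x_i,y),z)&\to k^\lv_i(\bar x_i,\,z,\,f_\lv(y,r_i)) &
f_\lv(e_\kappa,z)&\to b^\lv_\kappa(z)\\
g_\lv(c_i(\bar x_i,y))&\to k^\lv_i(\bar x_i,\,l_i,\,g_\lv(y)) &
g_\lv(e_\kappa)&\to b^\lv_\kappa(\acc_\kappa)
\end{align*}
and, for each test $\tau\ne\lv$,
\begin{align*}
f_\tau(c_i(\bar x_i,y))&\to k^\tau_i(\bar x_i,f_\tau(y)) &
f_\tau(e_\kappa)&\to b^\tau_\kappa\\
g_\tau(c^\tau_i(\bar x_i,y))&\to k^\tau_i(\bar x_i,g_\tau(y)) &
g_\tau(e^\tau_\kappa)&\to
\begin{cases} b^\tau_\kappa&\text{if $\kappa$ passes $\tau$,}\\ \tilde b^\tau_\kappa&\text{otherwise.}\end{cases}
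\end{align*}
For $\tau\in\{\lu,\ld\}$, the names $c_i^\tau$ and $e^\tau_\kappa$ denote $c_i$ and $e_\kappa$. With this exception, the symbols just introduced are distinct and lie outside $\Delta$. In particular, $c_i^j$ and $e^j_\kappa$ are new symbols for $1\le j\le m$.

We call the $f_\tau$ and $g_\tau$ \emph{transducers}. All other function symbols, including free ones, are \emph{constructors}. The $k$'s, $b$'s and $\tilde b$'s are \emph{output symbols}. The \emph{input symbols} of a transducer are the symbols directly below it in its left-hand sides.

Let $E$ consist of these rules read as identities. For $1\le j\le m$, \emph{let $R_j$ be $R_0$ with the rules for $g_j$ reversed}.

Each of $R_0,\dots,R_m$ is left-linear. In each, no two left-hand sides unify, and no root of a left-hand side occurs below the root of a left-hand side. So all are orthogonal. The system $R_0$ is oriented by the lpo that compares arguments from left to right and has
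\[ \text{transducers}\;>\;\text{output symbols}\;>\;\text{other symbols}. \]
For $R_j$, move $g_j$ between the second and third groups.

A \emph{value} is an $R_0$-normal form. Variables inside values behave like free constants. We regard a solution of a set of equations as an assignment of values. For values $\bar t$, let $a[\bar t]$ be the $R_0$-normal form of $a(\bar t)$. If $a$ is a constructor then $a[\bar t]=a(\bar t)$. For a transducer $\varphi$ we write $\varphi[y,\dots]$, where the dots stand for the second argument of $f_\lv$ and are empty otherwise. There are two cases.
\begin{itemize}
\item If the root of $y$ is not an input symbol of $\varphi$, then $\varphi[y,\dots]=\varphi(y,\dots)$. We call this value \emph{stuck}.
\item Otherwise exactly one rule applies, and $\varphi[y,\dots]$ has the root of its right-hand side. Different rules for $\varphi$ give different roots.
\end{itemize}

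A \emph{trace} with label $\kappa$ is a value
\[ y=c_{i_1}(\bar t_1,\,c_{i_2}(\bar t_2,\dots c_{i_p}(\bar t_p,e_\kappa)\dots)),\qquad p\ge0. \]
For $\tau\neq\lv$, let $y^\tau$ result from putting the superscript $\tau$ on the displayed symbols and leaving $\bar t_1,\dots,\bar t_p$ unchanged. Thus $y^\lu=y^\ld=y$.

The trace $e_\kappa$ is \emph{valid for} $\acc_\kappa$ only. The trace $c_i(\bar t,y)$ is valid for $z$ iff $z=l_i(\bar t)$ and $y$ is valid for $r_i(\bar t)$. A trace is valid for at most one value. A value $z$ has a valid trace with label $\kappa$ iff $z\Rightarrow^*\acc_\kappa$.

\begin{lem}[Root Conflict]\label{conf}
Transducers of different tests have no value in common. Moreover:
\begin{enumerate}[(a)]
\item $f_\lv[y,z]=g_\lv[y']$ iff $y$ is a trace valid for $z$ and $y'=y$;
\item for $\tau\ne\lv$, $f_\tau[y]=g_\tau[y']$ iff $y$ is a trace whose label passes $\tau$ and $y'=y^\tau$.
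\end{enumerate}
\end{lem}

\begin{proof}
If two different transducers give the same value, comparison of roots shows that neither is stuck and that they belong to the same test. Comparing right-hand sides, the equation in (a) holds iff either $y=y'=e_\kappa$ and $z=\acc_\kappa$ for some $\kappa$, or
\[ y=c_i(\bar t,y_1),\quad y'=c_i(\bar t,y_1'),\quad z=l_i(\bar t),\quad f_\lv[y_1,r_i(\bar t)]=g_\lv[y_1']. \]
The equation in (b) holds iff either $y=e_\kappa$ and $y'=e^\tau_\kappa$ for some $\kappa$ that passes $\tau$, or
\[ y=c_i(\bar t,y_1),\quad y'=c^\tau_i(\bar t,y_1'),\quad f_\tau[y_1]=g_\tau[y_1']. \]
Both claims follow by induction on $y$.
\end{proof}

\begin{lem}[Range]\label{range}
Let $1\le j\le m$. The $R_j$-normal form of a term has root $g_j$ iff its value is in the range of $g_j$, that is, equals $g_j[y]$ for some value $y$.
\end{lem}

\begin{proof}
No left-hand side of $R_j$ has root $g_j$. So both conditions say that the term is $E$-equivalent to a term with root $g_j$.
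\end{proof}

\subsection{The lower bounds}

For a word $w$ and a label $\kappa\ne\lo$, let $EQ_\kappa(w)$ be the equation
\[ f_\lv(Y,\start_\kappa(\underline w,\nil))\ueq g_\lv(Y). \]
Its solutions are the traces valid for $\start_\kappa(\underline w,\nil)$. By Lemma~\ref{wit}, one of them has label $\kappa$ iff $w\in L_\kappa$. Consider the instances
\begin{align*}
S_\lu(w)&=\{EQ_\lu(w),\ \ f_\lu(Y)\ueq g_\lu(Y)\},\\
S_\ld(w)&=\{EQ_\ld(w),\ \ f_\ld(Y)\deq g_\ld(Y)\},\\
S_j(w)&=\{EQ_j(w),\ \ W\ueq f_j(Y),\ \ V\aeq k^j_0(\nil,\nil,W)\}\quad\text{modulo }R_j.
\end{align*}
By Lemma~\ref{conf}(b), the second member of $S_\lu(w)$ says that the label of $Y$ is $\lu$, and the second member of $S_\ld(w)$ says that it is $\ld$. In $S_j(w)$, the asymmetric equation says that the $R_j$-normal form assigned to $W$ does not have root $g_j$. By Lemmas~\ref{range} and~\ref{conf}(b), this means that the label of $Y$ fails the test $j$, that is, equals $j$.

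Thus $S_\kappa(w)$ is solvable iff $w\in L_\kappa$. Since $S_\lu(w)$ is an instance of each of our problems, all the lower bounds in Theorem~\ref{main} follow.

\medskip\noindent
\underline{\bf Example}: Let $z=\start_j(\underline w,\nil)$. The trace $c_1(z,e_\lo)$ gives up at once, and it solves $EQ_j(w)$ for every $w$. Modulo $R_j$, however,
\[ f_j(c_1(z,e_\lo))\;\to^+\;k_1^j(z,b^j_\lo)\;\to\;k^j_1(z,g_j(e^j_\lo))\;\to\;g_j(c_1^j(z,e^j_\lo)). \]
The symbol $g_j$ has travelled from the end of the trace to the root, where it makes $k^j_0(\nil,\nil,W)$ reducible. The disequation $f_j(Y)\deq g_j(Y')$ cannot imitate this test, because it can be met by choosing an unrelated $Y'$.

\section{Theories for which one problem is in P whereas the other is undecidable}\label{sec:gap}

Take $m=1$ and $L_\lu=\emptyset$ in Theorem~\ref{main}, and use the system $R_1$.

\begin{cor}
For all r.e.\ sets $A$ and $B$ there is a finite, orthogonal, terminating system for which unification is in P, asymmetric unification is $\simeq A$, and disunification is $\simeq B$.
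\end{cor}

If $A$ is empty and $B$ is the halting problem, then asymmetric unification is in P and disunification is r.e.-complete. Exchanging $A$ and $B$ gives the opposite gap. The classes NP, coNP, PSPACE and EXPTIME are closed under positive truth-table reductions, so the two problems can also be made many-one complete for any two of these classes.

Letting $L_\lu$ vary gives a full classification.

\begin{cor}\label{degrees}
Let $\mathbf u,\mathbf a,\mathbf d$ be polynomial-time Turing degrees. They are the degrees of unification, asymmetric unification and disunification modulo some finite convergent rewrite system iff each contains an r.e.\ set, $\mathbf u\le\mathbf a$ and $\mathbf u\le\mathbf d$.
\end{cor}

\begin{proof}
For a finite convergent system one can enumerate substitutions and check each by normalization, so the three problems are r.e. Unification is a special case of the other two. Conversely, apply Theorem~\ref{main} to r.e.\ sets $L_\lu\in\mathbf u$, $L_1\in\mathbf a$ and $L_\ld\in\mathbf d$. Then $L_\lu\oplus L_1\in\mathbf a$ and $L_\lu\oplus L_\ld\in\mathbf d$.
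\end{proof}

\section{A theory for which decidability of asymmetric unification depends on the symbol ordering}\label{sec:order}

Take $m=1$ and $L_\lu=L_\ld=\emptyset$, let $L_1$ be the halting problem, and compare $R_0$ with $R_1$.

\begin{cor}
There is a finite set of identities, with disunification in P, that has two convergent lpo orientations such that asymmetric unification is in P for one and undecidable for the other. The two symbol orderings differ in the position of a single symbol.
\end{cor}

With larger $m$, any finite list of r.e.\ sets is realized, up to $\simeq$, by orientations of one set of identities whose disunification problem is in P.

\section{A theory of XOR for which asymmetric unification is PSPACE-complete}\label{sec:xor}

Let $R_h$ be the following system, taken modulo associativity and commutativity (AC) of $+$:
\begin{gather*}
x+x\to0,\qquad x+0\to x,\qquad x+(y+x)\to y,\\
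h(x+y)\to h(x)+h(y),\qquad h(0)\to0.
\end{gather*}
It is AC-convergent, and its ground disunifiability problem is in P~\cite[Section~7]{RGN}.

\begin{thm}
Asymmetric unification with free constants modulo $R_h$ and AC is PSPACE-complete, whether or not solutions are required to be ground. One free constant suffices for hardness.
\end{thm}

\begin{proof}
A \emph{generator} is a free constant or a variable. An \emph{atom} is a term $h^p(\alpha)$ with $\alpha$ a generator. Normal forms correspond to finite sets of atoms, and $+$ is symmetric difference. For normal forms $s$ and $t$, the term $s+t$ is irreducible iff $s$ and $t$ are nonempty and disjoint, and $h(s)$ is irreducible iff $s$ is a singleton. An instance therefore amounts to equations in standard form, in $n$ variables, together with constraints saying that certain variables are nonempty, are singletons, or are disjoint.

\emph{Membership.} In a solution, choose one generator from the value of each nonempty variable. Delete all atoms whose generator is neither chosen nor an input constant. This preserves the equations and the constraints, so at most $n$ new generators are needed. In the ground case none are allowed.

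We now run the automata of~\cite{RGN,LMMNR} without building their product. For each generator $\alpha$ in turn, and for $p=0,1,\dots$, guess the vector of $n$ bits that says which variables contain $h^p(\alpha)$. We may pass to the next generator after a zero vector. The equations and the disjointness constraints are checked from the current vector, the previous one (zero when $p=0$), the generator, and whether $p=0$. For each variable we count its atoms up to~$2$, which decides the other constraints at the end. This takes polynomial space, and Savitch's theorem applies.

\emph{Hardness.} Let $a$ be a free constant. For terms $s,t$ and new variables $P,Q,V$, the equations
\[ P\ueq h^2(s)+a,\qquad Q\ueq h^2(t)+h(a),\qquad V\aeq P+Q \]
say exactly that the sets denoted by $s$ and $t$ are disjoint; these sets may be empty. Similarly, $P\ueq h(s)$ and $V\aeq P+a$ say that $s$ is nonempty. We can then express $s\subseteq t$ as disjointness of $s$ and $s+t$. We can express $J=s\cap t$ by $J\subseteq s$, $J\subseteq t$ and disjointness of $s+J$ and $t+J$.

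The rest is the usual encoding of a space-bounded computation as a single word, as used for temporal logic in~\cite{SC}. Fix a deterministic one-tape machine that decides a PSPACE-complete set in polynomial space, and let halting configurations repeat forever. Given an input, write the configurations as words of a common polynomial length $N\ge2$ over a fixed alphabet $\Gamma$. Each starts with a separator, and the state is attached to the scanned cell. Their concatenation $z_0z_1\cdots$ satisfies $z_{p+N+1}=\delta(z_p,z_{p+1},z_{p+2})$ for all $p\ge0$ and a fixed function $\delta:\Gamma^3\to\Gamma$.

Take a variable $X_\gamma$ for each $\gamma\in\Gamma$, put $D=\sum_\gamma X_\gamma$, and require:
\begin{enumerate}
\item the $X_\gamma$ are pairwise disjoint, and $D\subseteq h(D)+a$;
\item $h^p(a)\subseteq X_{z_p}$ for $0\le p\le N$;
\item $h^{N+1}(X_\alpha)\cap h^N(X_\beta)\cap h^{N-1}(X_\gamma)$ is disjoint from $X_\eta$ whenever $\eta\ne\delta(\alpha,\beta,\gamma)$;
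\item the sum of those $X_\gamma$ for which $\gamma$ carries the accepting state is nonempty.
\end{enumerate}
This instance is computable in polynomial time. By the first condition, each atom of $D$ is $a$ or the $h$-image of another atom of $D$. So $D=\{h^p(a):p<H\}$ for some $H$, and the $X_\gamma$ spell a word of length $H$. By the second and third conditions and induction, this word is a prefix of $z_0z_1\cdots$. By the fourth, the machine accepts. Conversely, if the machine accepts, a long enough prefix gives a ground solution.
\end{proof}

The proof also covers the decomposition in~\cite[Section~3]{LMMNR}, where $h(x+y)\approx h(x)+h(y)$ is left unoriented. The only change is that $h(s)$, for a normal form $s$, is then irreducible iff $s$ is nonempty.

\appendix

\section{Unifiability modulo $E$}\label{appA}

We first bring the equations into a solved form, in polynomial time and without queries. We then show that the only choice that remains to be made is a label for each variable that has to be a trace.

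\subsection{Properties of values}

\begin{lem}[Cancellativity]\label{canc}
For every symbol $a$, if $a[\bar t]=a[\bar t']$ then $\bar t=\bar t'$.
\end{lem}

\begin{proof}
This is clear for constructors. For a transducer, use induction on the first argument. The common root shows that both sides are stuck or that the same rule applies to both. The first case is clear. In the second, each variable of the rule other than $y$ is an immediate argument of its right-hand side, and $y$ is recovered from the last argument by induction.
\end{proof}

Fix an integer $K$ larger than the size of every $l_i$. Give the $e_\kappa$ weight $K$, the $e^j_\kappa$ ($1\le j\le m$) weight $2K$, and the $b$'s and $\tilde b$'s weight $3K$. All other symbols and all variables have weight $1$. The weight $|t|$ of a value is the sum of the weights of its symbol and variable occurrences.

\begin{lem}[Weights]\label{weight}
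\leavevmode
\begin{enumerate}[(a)]
\item For every symbol $a$, the value $a[t_1,\dots,t_p]$ is heavier than each $t_r$. Hence $E$ is non-subterm-collapsing.
\item If the trace $y$ is valid for $z$, then $|y|>|z|$.
\item If $y$ is a trace and $1\le j\le m$, then $|y^j|>|y|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Only a transducer that is not stuck needs an argument. The second argument of $f_\lv$ is a proper subterm of the result. If the first argument is a constant, it weighs at most $2K$ and the result weighs at least $3K$. If it is $c_i(\bar t,y)$ or $c^j_i(\bar t,y)$, the result keeps $\bar t$ and, by induction, replaces $y$ by a heavier value.

(b) If $y=e_\kappa$, then $|y|=K>1=|z|$. If $y=c_i(\bar t,y_1)$, then $|y_1|\ge K$. Since $l_i$ is linear, the weight of $z=l_i(\bar t)$ is less than $K$ plus the total weight of $\bar t$.

(c) The final constant becomes heavier, and no other weight changes.
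\end{proof}

The \emph{length} $\ell(t)$ of a value is defined as follows. If the root of $t$ is some $c_i$, $c^j_i$ or $k^\tau_i$, then $\ell(t)$ is one more than the length of the last argument. If $t$ is a stuck value $\varphi(y,\dots)$, then $\ell(t)=\ell(y)$. Otherwise $\ell(t)=0$. Induction on $y$ gives, for every transducer,
\begin{equation}\label{len}
\ell(\varphi[y,\dots])=\ell(y).
\end{equation}

\subsection{The inference rules}

The input is a set of equations in standard form. Let $n$ bound both the number of its variables and the number of its equations. We call $X\ueq a(\bar Y)$ an \emph{$a$-equation for $X$}. In Appendices~\ref{appB} and~\ref{appC} some variables also occur in side constraints. These count as variables of the system, and rule (a) renames them in the constraints too.

Apply the following rules for as long as possible, giving (a) the highest priority.
\begin{enumerate}[(a)]
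\item Delete an equation $X\ueq Y$ and replace $X$ by $Y$ everywhere.
\item Given $X\ueq a(\bar Y)$ and $X\ueq a(\bar Z)$ with $\bar Y\ne\bar Z$, replace the second by the componentwise equations $\bar Y\ueq\bar Z$.
\item Given $X\ueq a(\bar Y)$ and $X'\ueq a(\bar Y)$ with $X\ne X'$, replace the second by $X\ueq X'$.
\item Given $X\ueq f_\tau(Y,\dots)$ and $X\ueq g_\tau(Y')$ with $\tau\in\{\lv,\lu,\ld\}$ and $Y\ne Y'$, add $Y\ueq Y'$.
\item (Unfolding) Let $X\ueq\varphi(Y,\dots)$ be an equation and $\varphi(t,\dots)\to r$ a rule of $R_0$. Suppose that there is an equation for $Y$ whose symbol is the root of $t$, or an equation for $X$ whose symbol is the root of $r$. Replace $X\ueq\varphi(Y,\dots)$ by the standard forms of $Y\ueq t$ and $X\ueq r$. Here the variable $z$ of a rule for $f_\lv$ becomes the second argument of the replaced equation, and the other variables of the rule are new.
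\end{enumerate}
We stop with failure if (e) is used more than $n(n+1)$ times.

\begin{lem}[Soundness and termination]
The rules preserve the solutions, up to eliminated and new variables. The procedure takes polynomial time, and it does not fail on a solvable input.
\end{lem}

\begin{proof}
Preservation is clear for (a) and (c). For (b) and (d) it follows from Lemmas~\ref{canc} and~\ref{conf}. In (e), either premise forces the chosen rule to be the one that applies, so every solution extends to the new variables. Conversely, the new equations imply the old one modulo~$E$.

Fix a solution of the input and extend it along the run. Let $\mathcal L$ consist of $0$ and the lengths of the values of the input variables. It has at most $n+1$ elements. We claim that the value of every variable introduced later also has its length in $\mathcal L$. In an unfolding, the variables $\bar x_i$ take the values of arguments of the equation that triggered it. By~\eqref{len}, both $y$ and the variable naming the recursive call have the length of the last argument of that equation. The other new variables name terms with root in $\Delta$, which have length $0$. This proves the claim.

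Give a transducer equation for $X$ the rank $p\ge1$ if the length of the value of $X$ is the $p$-th smallest element of $\mathcal L$. An unfolding removes a transducer equation and adds at most one, of smaller rank. No other rule increases the sum of the ranks. So a solvable input allows at most $n(n+1)$ unfoldings.

On any input, each unfolding adds a bounded number of symbols, and each use of (b), (c) or (d) is followed by the elimination of a variable. The time bound follows.
\end{proof}

Suppose now that no rule applies. A variable is \emph{open} if there is no equation for it. We note the following.
\begin{quote}
$(\dagger)$ If $X\ueq\varphi(Y,\dots)$ is a transducer equation and $Y$ is not open, then its right-hand side is stuck in every solution.
\end{quote}
Indeed, a constructor equation for $Y$ cannot have an input symbol of $\varphi$, because of (e), and the value of a transducer never has an input symbol at its root.

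There are three failure rules, which we check in order.

\medskip\noindent
\textbf{(F1)} Fail if some variable has two equations that are not of the form
\[ X\ueq f_\tau(Y,\dots),\qquad X\ueq g_\tau(Y'),\qquad\text{with $Y$ and $Y'$ open.} \]
By (b), the two symbols differ. Two constructors clash. A constructor and a transducer clash because (e) does not apply. Two transducers are covered by Lemma~\ref{conf} and $(\dagger)$. So (F1) is correct. If it does not apply, no variable has three equations.

We call a pair of the displayed form a \emph{$\tau$-link on $Y$}, and we call $Y$ a \emph{trace variable}. If $\tau\in\{\lv,\lu,\ld\}$, then $Y'=Y$ by (d). If $\tau=\lv$, the second argument of $f_\lv$ is the \emph{anchor} of $Y$. If $\tau=j\in\{1,\dots,m\}$, then $Y'$ is the \emph{$j$-copy} of $Y$. By (c), a trace variable has at most one $\tau$-link for each $\tau$, and for each $j$ a variable is the $j$-copy of at most one trace variable. By Lemma~\ref{conf}, every solution assigns to a trace variable a trace $y$, valid for the value of its anchor if it has one, and assigns $y^j$ to its $j$-copy.

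\medskip\noindent
\textbf{(F2)} Fail if a variable is both a trace variable and a copy, or both a $j$-copy and a $j'$-copy with $j\ne j'$. Its value would need two different roots.

\medskip\noindent
\textbf{(F3)} Let a variable \emph{depend} on the arguments of its equations, a trace variable on its anchor, and a copy on its trace variable. Fail if the dependencies contain a cycle. This is correct because, by Lemma~\ref{weight}, weights strictly decrease along dependencies in any solution.

\medskip
A system that survives these checks is \emph{solved}. An open variable that is neither a trace variable nor a copy is \emph{wild}.

\subsection{Solutions of a solved system}

For a variable $Z$, let $\widehat Z$ be the term obtained by repeatedly expanding those equations whose symbol is in $\Delta$. We keep it as a dag. A label $\kappa$ is \emph{admissible} for a trace variable $Y$ if
\begin{itemize}
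\item $\kappa$ passes $\tau$ for every $\tau$-link on $Y$, and
\item if $Y$ has an anchor $Z$, then $\widehat Z$ contains a wild variable or $\widehat Z\Rightarrow^*\acc_\kappa$.
\end{itemize}
A \emph{labelling} $\lambda$ assigns a label to each trace variable. It is admissible if all its labels are. Every solution has a labelling, given by the labels of its traces.

\begin{lem}[Admissibility]\label{adm}
The labelling of a solution is admissible. The label $\lo$ is admissible for $Y$ iff $Y$ has no $\lu$-link. For $\kappa\ne\lo$, one can in polynomial time either decide whether $\kappa$ is admissible for $Y$ or express this as a disjunction of queries to $L_\kappa$.
\end{lem}

\begin{proof}
Let a solution $\theta$ give $Y$ the label $\kappa$. Lemma~\ref{conf} yields the first condition, and also $\widehat Z\theta\Rightarrow^*\acc_\kappa$ if $Z$ is the anchor. If $\widehat Z$ has no wild variable, the values of all its variables have roots outside $\Delta$. Since the $l_i$ are linear $\Delta$-terms, the same sequence of transitions then applies to $\widehat Z$, and it ends in $\acc_\kappa$.

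The second claim holds because $\lo$ passes every test except $\lu$, and $t\Rightarrow\acc_\lo$ for every $t$.

For the third, apply Lemma~\ref{wit} and examine each node of the dag $\widehat Z$. Condition (W1) is immediate. Condition (W2) is decided by a deterministic simulation. Each step consumes an $s$ from the first argument, so there are at most as many steps as equations. Condition (W3) is either false by the shape of the term or is one query to $L_\kappa$, of length at most the number of equations.
\end{proof}

For a labelling $\lambda$, let $\equiv_\lambda$ be the least equivalence relation on the variables such that $X\equiv_\lambda X'$ whenever the system contains
\begin{enumerate}[(i)]
\item $X\ueq f_\tau(Y)$ and $X'\ueq g_\tau(Y)$, where $\tau\in\{\lu,\ld\}$, $Y$ is a trace variable and $\lambda(Y)$ passes $\tau$; or
\item $X\ueq a(\bar Y)$ and $X'\ueq a(\bar Y')$, where $\bar Y\equiv_\lambda\bar Y'$ componentwise.
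\end{enumerate}
It is computable from $\lambda$ in polynomial time. By Lemma~\ref{conf}, every solution with labelling $\lambda$ gives equal values to $\equiv_\lambda$-equivalent variables. The next lemma shows that no further equalities are forced.

\begin{lem}[Generic solutions]\label{gen}
For every admissible labelling $\lambda$ there is a ground solution $\theta$ with labelling $\lambda$ such that the values of wild variables have root $\star$, and $X\theta=X'\theta$ only if $X\equiv_\lambda X'$.
\end{lem}

We call such a solution \emph{generic}.

\begin{proof}
Give each wild variable and each trace variable $X$ a \emph{tag} $t_X=s^{p_X}(\nil)$. The numbers $p_X$ are distinct and exceed the number of variables. Define $\theta$ by recursion along the dependencies.
\begin{itemize}
\item If $X$ is wild, put $X\theta=\star(t_X)$.
\item Let $Y$ be a trace variable. Put $z=Z\theta$ if $Y$ has an anchor $Z$, and $z=\star(t_Y)$ otherwise. Then $z\Rightarrow^*\acc_{\lambda(Y)}$. Indeed, by admissibility, either $z$ has an exposed subterm with root $\star$, so that (T3) and (T2) apply, or $z$ is an instance of a term that leads to $\acc_{\lambda(Y)}$. Choose a trace $y$ with label $\lambda(Y)$ that is valid for $z$, and put $Y\theta=c_0(z,t_Y,y)$. This trace is also valid for $z$.
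\item The $j$-copy of $Y$ gets the value $(Y\theta)^j$.
\item Any other variable gets the value of the right-hand side of an equation for it. If it has two equations, they agree by Lemma~\ref{conf} and admissibility.
\end{itemize}
This is a ground solution with labelling $\lambda$. It remains to examine the equalities between its values.

A variable \emph{belongs to} a trace variable $Y$ if it is $Y$, or is a copy of $Y$, or has a transducer equation that is not stuck under $\theta$ and whose first argument is $Y$ or a copy of $Y$. Its value then has root $c_0$, $c_0^j$ or $k_0^\tau$, and second argument $t_Y$. A wild variable belongs to itself. All remaining variables are \emph{plain}. By $(\dagger)$ and the choice of the wild values, a plain variable $X$ has exactly one equation $X\ueq a(\bar Y)$, and $X\theta$ is literally $a(\bar Y\theta)$.

No tag is the value of a variable. Indeed, a variable whose value has root $s$ is plain, so the value $s^p(\nil)$ requires $p+1$ different variables. Consequently the value of a plain variable never has a tag as an immediate argument, while the value of every other variable does. It also follows that $\star(t_Y)$, for a trace variable $Y$, is not the value of any variable.

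Now let $X\theta=X'\theta$. We prove $X\equiv_\lambda X'$ by induction on the weight of this value. If one variable is plain, both are. Their equations then have the same symbol and arguments of equal values, so induction and (ii) apply. Otherwise the tags show that $X$ and $X'$ belong to the same variable $Y$. If the common root is $\star$, $c_0$ or $c_0^j$, then $X=X'$. The remaining roots are the $k_0^\tau$.

\emph{Case $\tau=j\in\{1,\dots,m\}$.} By (c), an equation with right-hand side $g_j(Y')$, where $Y'$ is the $j$-copy of $Y$, is part of the $j$-link on $Y$. So both $X$ and $X'$ have an equation with right-hand side $f_j(Y)$, and $X=X'$ by (c).

\emph{Case $\tau\in\{\lu,\ld\}$.} If $X\ne X'$, then by (c) one has the right-hand side $f_\tau(Y)$ and the other has $g_\tau(Y)$. By Lemma~\ref{conf}, $\lambda(Y)$ passes $\tau$, so (i) applies.

\emph{Case $\tau=\lv$.} Suppose first that the system contains $X\ueq f_\lv(Y,Z)$ and $X'\ueq f_\lv(Y,Z')$. Then $Z\theta=Z'\theta$ by Lemma~\ref{canc}. This value is lighter by Lemma~\ref{weight}, so induction and (ii) apply. Otherwise one of the variables, say $X$, has only the equation $X\ueq g_\lv(Y)$. By (c), $Y$ then has no anchor, so $Y\theta$ is valid for $\star(t_Y)$. An equation $X'\ueq f_\lv(Y,Z')$ would give $Z'\theta=\star(t_Y)$ by Lemma~\ref{conf}, which is impossible. Hence $X'$ also has the right-hand side $g_\lv(Y)$, and $X=X'$.
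\end{proof}

Only $\lu$ can be admissible for a variable with a $\lu$-link, and $\lo$ is admissible for every other trace variable. By Lemmas~\ref{adm} and~\ref{gen}, a solved system therefore has a solution iff
\begin{quote}
(U) the label $\lu$ is admissible for every trace variable that has a $\lu$-link.
\end{quote}
In that case it has a ground solution. Lemma~\ref{adm} turns (U) into a positive truth-table reduction of unification modulo $E$ to $L_\lu$.

\section{Disunifiability modulo $E$}\label{appB}

Name both sides of each disequation by variables, and keep the disequations $X\deq X'$ as side constraints. Bring the equations into solved form. Reject if this fails or if (U) is false. Otherwise the following labelling is admissible:
\[
\mu(Y)=\begin{cases}
\lu&\text{if $Y$ has a $\lu$-link,}\\
\ld&\text{if $Y$ has no $\lu$-link and $\ld$ is admissible for $Y$,}\\
\lo&\text{otherwise.}
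\end{cases}
\]

\begin{lem}
The instance is solvable iff it has no disequation $X\deq X'$ with $X\equiv_\mu X'$. In that case it has a ground solution.
\end{lem}

\begin{proof}
\emph{If} part: Take a generic solution for $\mu$.

\emph{Only if} part: Let $\lambda$ be the labelling of a solution. We claim that if $\mu(Y)$ passes a test $\tau\in\{\lu,\ld\}$, then so does $\lambda(Y)$. If $\mu(Y)=\lu$, then $\lambda(Y)=\lu$. If $\mu(Y)=\ld$, it passes neither test. If $\mu(Y)=\lo$, it passes only $\ld$ of the two. In this last case $\ld$ is not admissible for $Y$, so $\lambda(Y)\ne\ld$, and $\lambda(Y)$ passes $\ld$.

Hence $\equiv_\mu$ is contained in $\equiv_\lambda$, and the solution gives equal values to $\equiv_\mu$-equivalent variables.
\end{proof}

All queries go to $L_\lu$ or $L_\ld$, and they are read off the solved system before any answer is known. Further positive answers from $L_\lu$ preserve (U). Further positive answers from $L_\ld$ can only change labels from $\lo$ to $\ld$, which cannot enlarge $\equiv_\mu$. So this is a positive truth-table reduction to $L_\lu\oplus L_\ld$.

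\section{Asymmetric Unifiability modulo $R_j$}\label{appC}

Let $0\le j\le m$. We use two kinds of side constraint on a variable $W$:
\begin{enumerate}[(C1)]
\item the root of the value of $W$ is not an input symbol of a given transducer $\varphi$;
\item the value of $W$ is not in the range of $g_j$ (only when $j\ge1$).
\end{enumerate}

\begin{lem}[Removing asymmetry]
In polynomial time, an asymmetric problem modulo $R_j$ can be either correctly rejected or turned into an equivalent set of symmetric equations in standard form with constraints (C1) and (C2).
\end{lem}

\begin{proof}
Name all subterms by variables. Let $\sigma$ be $R_j$-normalized and let $t$ be a right-hand side of the problem. By induction on $t$, the term $t\sigma$ is irreducible iff the following holds for every non-variable subterm $a(t_1,\dots,t_p)$ of $t$: the term $a(t_1',\dots,t_p')$ is not an instance of a left-hand side, where $t_r'$ is the $R_j$-normal form of $t_r\sigma$. Only three kinds of symbol $a$ matter.

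If $a$ is a transducer whose rules have not been reversed, the condition says that the root of $t_1'$ is not an input symbol of $a$. No side of an identity in $E$ is a variable or has an input symbol at its root. Hence $t_1'$ has such a root iff its value has the same root. This gives (C1).

If $a=k^j_i$, the condition says that $t_p'$ does not have root $g_j$. By Lemma~\ref{range}, this is (C2).

If $a$ is a constant that is a left-hand side of $R_j$, we reject.
\end{proof}

Bring the equations into solved form, and reject if this fails. We now examine the constraints one at a time.

\medskip\noindent
\textbf{A constraint (C1).} Reject in each of the following cases:
\begin{itemize}
\item $W$ has an equation whose symbol is an input symbol of $\varphi$;
\item $W$ is a trace variable and $c_0$ is an input symbol of $\varphi$;
\item $W$ is a $j'$-copy and $\varphi=g_{j'}$.
\end{itemize}
In these cases every solution violates the constraint. In all other cases every generic solution satisfies it, because wild values have root $\star$ and values of transducers never have an input symbol at the root.

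\medskip\noindent
\textbf{A constraint (C2).} A value $k^j_i(\bar t,t)$ is in the range of $g_j$ iff $t$ is. So, as long as $W$ has a $k^j_i$-equation, move the constraint to the last argument of that equation. This stops by (F3). Three cases remain.
\begin{enumerate}
\item $W$ has a $g_j$-equation, or it is equated to a constant that is the right-hand side of an $R_0$-rule for $g_j$. Every solution violates the constraint, and we reject.
\item The first case does not hold, and the system contains $W\ueq f_j(Y)$ with $Y$ a trace variable. By Lemma~\ref{conf}(b), a solution satisfies the constraint iff it gives $Y$ the label $j$. We \emph{mark} $Y$.
\item Neither case holds. Then $W$ is open, or has a constructor equation whose symbol is not produced by $g_j$, or has an equation with a transducer of another test, or has an equation $W\ueq f_j(Y)$ where $Y$ is not a trace variable. In a generic solution the last of these is stuck. So in each situation the root of the value of $W$ in a generic solution is neither $g_j$ nor the root of the right-hand side of an $R_0$-rule for $g_j$. Every generic solution therefore satisfies the constraint.
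\end{enumerate}

\begin{lem}
An instance that has not been rejected is solvable iff (U) holds and $j$ is admissible for every marked variable. In that case it has a ground solution.
\end{lem}

\begin{proof}
Necessity follows from Lemma~\ref{adm} and the cases above. For sufficiency, note that a marked variable has no $\lu$-link, since $j$ is admissible for it. Give the marked variables the label $j$, those with a $\lu$-link the label $\lu$, and the other trace variables the label $\lo$. This labelling is admissible, and a generic solution for it satisfies all the constraints. The $R_j$-normal forms of its values form a ground asymmetric unifier.
\end{proof}

By Lemma~\ref{adm}, this is a positive truth-table reduction to $L_\lu\oplus L_j$ when $j\ge1$. For $R_0$ nothing is marked, and only $L_\lu$ is queried. This completes the proof of Theorem~\ref{main}.

\end{document}
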